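# Computational Barriers to Fair and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Ji, Su and Zhao (2026) enforce demographic parity (DP) in robust regression by post-processing, and prove optimality among rank-preserving predictors. We ask whether an efficient method can compete with the best fair predictor without that restriction, even the best linear one.

For every convex Lipschitz loss with a unique minimum at zero, we construct linear models with heavy-tailed covariates and rare, covariate-dependent outliers. In these models robust regression and fair least squares are both easy, and an exactly fair linear predictor has arbitrarily small excess risk. Yet every statistical query algorithm of a given polynomial complexity incurs constant unfairness or constant excess risk. For even losses, the lower bound matches the entire trade-off achieved by post-processing and interpolation.

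For Gaussian covariates and affine competitors with bounded coefficients, we determine the statistical query complexity at accuracy $\varepsilon$. It is $d^{\Theta(1/\varepsilon)}$ for the absolute and quantile losses, $d^{\Theta(\varepsilon^{-2/3})}$ for Huber, $d^{\Theta(\varepsilon^{-1/2})}$ for Tukey, and $d^{\Theta(\log^2(1/\varepsilon))}$ for Cauchy. For the first four losses, a standard lattice assumption excludes every algorithm with running time polynomial in $d$ and $1/\varepsilon$.

## 1. Introduction

### 1.1. Background and Motivation

Fairness and robustness each have a satisfactory computational theory in regression. Linear regression with the least absolute deviation (LAD), quantile or Huber loss is a convex program. Least squares regression under DP is solved by a one-dimensional transformation of the regression function (Chzhen et al., 2020; Le Gouic et al., 2020).

Cui et al. (2026) pose the combined problem of minimizing a robust risk subject to DP. They solve it among predictors that preserve the within-group order of the unconstrained minimizer $f^*$. They then trade fairness for risk by interpolating with $f^*$. This leaves open whether a different efficient method could do substantially better.

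The combined problem has a difficulty that neither part has. Parity forces prediction errors on some individuals, and a robust loss charges almost nothing for an additional error on an outlier. An optimal fair predictor therefore has to find out *whose response is likely to be an outlier*. We show that this can be intractable even when $f^*$ is known and the competitor is linear.

### 1.2. Our Contributions

Our lower bounds use two groups. The algorithm may return a nonlinear, randomized predictor that uses the sensitive attribute.

**(i) A Constant Gap for Every Convex Robust Loss.** Fix a polynomial bound on statistical query (SQ) complexity and a number $\varepsilon>0$. We give models with heavy-tailed covariates and covariate-dependent outliers in which $f^*$ has unfairness $1$ and an exactly fair linear predictor has excess risk at most $\varepsilon$. For an even loss with Lipschitz constant one, every SQ algorithm within the bound has
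$$\text{excess risk}+\tfrac12\,\text{unfairness}\ \ge\ \tfrac12-\varepsilon$$
on one of these models (Theorem 4.2). Post-processing with interpolation attains the value $1/2$, so the constant is sharp. A corresponding lower bound holds for asymmetric losses.

**(ii) An Approximation Theorem.** The proof of (i) rests on a property of independent standard Gaussians. The product $G_1\cdots G_D$ has degree $D$, but approximating its absolute value in $L_1$, to any fixed relative error below one, requires degree superlinear in $D$ (Theorem 4.1).

**(iii) Matching Bounds for Gaussian Covariates.** For the five losses studied by Cui et al., we determine the exponent of $d$, up to constant factors, in the SQ complexity of competing with fair affine predictors with bounded coefficients (Theorem 4.3). Our estimator is randomized, satisfies DP exactly, and needs no assumption on the response. Among these losses the exponent depends on smoothness, and convexity gives no advantage.

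**(iv) Hardness beyond Statistical Queries.** For the LAD, quantile, Huber and Tukey losses, the Gaussian problem has no algorithm polynomial in $d$ and $1/\varepsilon$, unless worst-case lattice problems have efficient quantum approximation algorithms (Theorem 5.1).

### 1.3. Related work

**Fair Regression.** Agarwal et al. (2019) reduce fair regression with Lipschitz losses to calls to a learning oracle. Feng et al. (2026) prove that rank-based post-processing is globally optimal when the response depends on the features only through $f^*$ and the induced cost is submodular. Wang et al. (2026) study approximate parity by related methods. In our models the outlier probability depends on the covariates. They therefore fall outside the assumption of Feng et al. and outside the independent-noise model of Cui et al.

**Hardness of Fair Learning.** The closest earlier result is that of Woodworth et al. (2017). They prove hardness for the hinge loss when the sign of the predictor must satisfy equalized odds. We share their device of using one group to force behavior on the other. Their constraint involves the labels and can itself force accurate classification, whereas DP does not involve the labels and is easy to impose. The hardness in Kearns et al. (2018) comes from having a rich family of subgroups.

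**Robust and Agnostic Learning.** Barriers for estimating regression coefficients under response contamination appear in Diakonikolas, Gao, Kane, Pensia and Xie (2026). In Theorem 4.2 the coefficients are known. We use the hidden-direction argument of Diakonikolas, Kane and Stewart (2017), and the duality between $L_1$ approximation and agnostic learning (Dachman-Soled et al., 2015; Diakonikolas, Kane, Pittas and Zarifis, 2021). For a Lipschitz function of one Gaussian projection, these tools give a bounded exponent at fixed accuracy. Theorem 4.1 is what makes our exponent unbounded.

Our estimator adapts iterative subspace approximation (Diakonikolas, Iakovidis, Kane and Zarifis, 2025). Its analysis uses Fourier mollification as in Diakonikolas, Kane and Nelson (2010). Our lattice reduction follows the use of continuous learning with errors by Diakonikolas, Kane and Ren (2023).

## 2. Preliminaries

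### 2.1. Robust Regression and Demographic Parity

Let $(\boldsymbol X,S,Y)\in\mathbb R^d\times\mathcal S\times\mathbb R$, with $\mathcal S$ finite. A predictor $g(\boldsymbol x,s)$ may use independent randomness and is assumed integrable. The loss of predicting $t$ is $\rho(t-Y)$, where $\rho$ is $c_L$-Lipschitz and $\rho(0)=0$. Define
$$\mathcal R(g)=\mathbb E[\rho(g(\boldsymbol X,S)-Y)-\rho(-Y)],\qquad \Delta(g)=\mathcal R(g)-\mathcal R(f^*),$$
where $f^*$ minimizes $\mathcal R$ without constraints. The centering makes $\mathcal R$ finite without moments of $Y$.

As in Cui et al., the unfairness $\mathcal U(g)$ is the largest Wasserstein-1 distance between the laws of $g(\boldsymbol X,S)$ in two groups. Thus DP means $\mathcal U(g)=0$.

A **convex robust loss** is a convex Lipschitz $\rho$ with $\rho(t)>0=\rho(0)$ for $t\ne0$. Its asymptotic slopes are $a_\pm=\lim_{t\to\infty}\rho(\pm t)/t>0$. We call it *normalized* if $\max(a_+,a_-)=1$, and then write $a=\min(a_+,a_-)$. Normalized even losses have $a=1$.

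The **five standard losses**, each with fixed tuning constants, are:

- the LAD loss $|t|$;
- the quantile loss $t(u-\mathbb I\{t<0\})$ at a level $u\in(0,1)$;
- the Huber loss, with $\rho'(t)=\max(-\zeta,\min(t,\zeta))$;
- the Tukey loss $\frac{c^2}{6}[1-(1-t^2/c^2)_+^3]$;
- the Cauchy loss $\log(1+\kappa^2t^2)$.

A Lipschitz function has **order $m$** if it is piecewise polynomial with finitely many pieces and belongs to $C^{m-2}\setminus C^{m-1}$. The first four losses have orders $2,2,3,4$.

### 2.2. The Guarantee of Post-Processing

The following is a simple version of the interpolation bounds of Cui et al.

**Proposition 2.1.** *Suppose there are two groups and $c_L=1$. For every $\lambda\in[0,1]$, a randomized post-processing $g_\lambda$ of $f^*$ satisfies*
$$\mathcal U(g_\lambda)\le\lambda\,\mathcal U(f^*),\qquad \Delta(g_\lambda)\le\tfrac12(1-\lambda)\,\mathcal U(f^*).$$

*Proof.* Let $P(S=0)\le1/2$, and let $Q_s$ be the quantile function of $f^*$ in group $s$. Breaking ties at random, write $f^*=Q_0(U)$ in group $0$, with $U$ uniform. Predict $\lambda Q_0(U)+(1-\lambda)Q_1(U)$ in group $0$ and $f^*$ in group $1$. Both bounds follow from $\mathbb E|Q_0(U)-Q_1(U)|=\mathcal U(f^*)$. $\square$

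### 2.3. Statistical Queries

An SQ algorithm (Kearns, 1998) adaptively chooses functions $\chi(\boldsymbol X,S,Y)\in[-1,1]$. An oracle of *tolerance* $\tau$ answers each with a number within $\tau$ of $\mathbb E\chi$. The algorithm has *complexity $T$* if it makes at most $T$ queries of tolerance $1/T$. Its other computation is unrestricted, and it must succeed for every valid oracle. The model covers moment methods and gradient methods that use approximate expected gradients.

Throughout, $G,G_1,G_2,\dots$ are independent standard Gaussians with density $\varphi$, and $h_j$ denotes the $j$th orthonormal Hermite polynomial. We write $\mathcal P_k$ for the polynomials of total degree at most $k$. Orthogonality refers to Gaussian measure unless stated otherwise.

## 3. Methodology

### 3.1. Toy Example: Outliers Absorb the Cost of Parity

Take the LAD loss and two groups of equal size. In group $1$, the response is $1$ on a known set of probability $1/10$ and is $0$ elsewhere. In group $0$ it is $0$, except on a set $H$ of probability $1/10$ where it is $\pm10$ with equal probabilities. We may take $f^*=0$ throughout group $0$.

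On $H$, all predictions in $[-10,10]$ have the same conditional risk. Changing the prediction to $1$ on $H$ therefore achieves DP at no cost. Changing it on a random tenth of group $0$ costs $0.045$. Under squared loss these two choices have equal risk, so there is no reason to find $H$.

To turn this into a lower bound, we need outliers that are hard to locate but on which a *linear* function concentrates its magnitude.

### 3.2. Hidden-Outlier Models

Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_D$ be independent $\mathcal N(0,\mathbf I_n)$ vectors, and set
$$\boldsymbol X=\boldsymbol\xi_1\otimes\cdots\otimes\boldsymbol\xi_D\in\mathbb R^d,\qquad d=n^D.$$
This vector is isotropic. It is Gaussian for $D=1$. For $D\ge3$, its coordinates have all moments but no exponential moment. For a unit vector $v\in\mathbb R^n$ and a scale $c_Z>0$, put
$$\boldsymbol G_v=(v^\top\boldsymbol\xi_i)_{i\le D},\qquad Z_v=c_Z\prod_{i\le D}v^\top\boldsymbol\xi_i=c_Z\langle v^{\otimes D},\boldsymbol X\rangle .$$
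Every $Z_v$ has the law of $Z=c_ZG_1\cdots G_D$.

Fix a unit vector $e$, a number $p\in(0,1/2]$, a function $y:\mathbb R\to\mathbb R$, a bounded independent random variable $W$, and a function $\theta:\mathbb R^D\to[0,1]$. In the model $P_v$, the attribute $S\in\{0,1\}$ is independent of everything else, $P(S=0)=p$, and
$$Y=\begin{cases}y(Z_e),&S=1,\\ BW,&S=0,\end{cases}\qquad B\mid\boldsymbol\xi\sim\mathrm{Bernoulli}(\theta(\boldsymbol G_v)).$$
In the reference model $P_\emptyset$, the variable $B$ is instead an independent $\mathrm{Bernoulli}(\alpha)$ variable. The groupwise linear predictor
$$f_v(\boldsymbol X,0)=Z_v,\qquad f_v(\boldsymbol X,1)=Z_e$$
satisfies DP. Define
$$\ell_W(t)=\mathbb E[\rho(t-W)-\rho(-W)],\qquad \Gamma=\rho-\ell_W,\qquad \ell=(1-\alpha)\rho+\alpha\ell_W .$$
Here $\Gamma(t)$ is the loss saved by placing the prediction $t$ on an outlier. It satisfies $\|\Gamma\|_\infty\le2c_L\mathbb E|W|$. Conditioning on $\boldsymbol\xi$ gives
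$$\mathcal R_v(g)=\mathcal R_\emptyset(g)-p\,\mathbb E\big[(\theta(\boldsymbol G_v)-\alpha)\,\Gamma(g(\boldsymbol X,0))\big].\tag{1}$$

Since $\ell$ is $c_L$-Lipschitz, $\mathbb E\ell(g(\boldsymbol X,0))\ge\mathbb E\ell(g(\boldsymbol X,1))-c_L\mathcal U(g)$. Hence every predictor satisfies
$$\mathcal R_\emptyset(g)\ge\mathbb E\inf_t\Big\{(1-p)\big[\rho(t-y(Z))-\rho(-y(Z))\big]+p\,\ell(t)\Big\}-p\,c_L\,\mathcal U(g).\tag{2}$$
The value of $\mathcal U(g)$ is the same in all these models.

**Lemma 3.1.** *Fix $D,c_Z,p,y,W,\theta,\alpha$, and suppose $\theta-\alpha\perp\mathcal P_k$ for some $k\ge1$. Let $n$ be sufficiently large and $\tau=2n^{-k/8}$. For every algorithm making at most $\exp(n^{1/3})$ queries of tolerance at least $\tau$, there are $v$ and an oracle for $P_v$ such that, with probability at least $0.99$, the output satisfies*
$$\mathcal R_v(g)\ge\mathcal R_\emptyset(g)-\tau\|\Gamma\|_\infty .$$

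### 3.3. Estimation Procedure for Gaussian Covariates

In the **Gaussian model**, $\boldsymbol X\sim\mathcal N(0,\mathbf I_d)$ in every group, and the law of $Y$ given $(\boldsymbol X,S)$ is arbitrary. The competitors are
$$\mathcal F=\big\{b+\boldsymbol\beta_s^\top\boldsymbol x:\ |b|\le1,\ \|\boldsymbol\beta_s\|=r\text{ for all }s,\ 0\le r\le1\big\}.$$
These are exactly the groupwise affine DP predictors whose intercepts and slopes have norm at most one.

The procedure uses a degree $k$, a mesh $\delta$, a clipping level $T$ and a threshold $\tau\le1$. None of them depends on $d$.

**Step 1: Discretization.** Clip $Y$ to $[-T,T]$ and round it to a grid of mesh $\delta$, obtaining $\widetilde Y$. Put $\Lambda=(S,\widetilde Y)$. Partition $[-1/\delta,1/\delta]$ into intervals of length at most $\delta$, and let $\mathcal I$ consist of these and the two remaining half-lines.

For a subspace $V$, let $\mathcal A(V)$ be a finite subset of its unit ball such that each $w$ in that ball is within $\delta$ of some $w'\in\mathcal A(V)$ with $\|w'\|\le\|w\|$. Rounding coordinates toward zero gives such a set.

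**Step 2: Subspace Learning.** Start with $V=\{0\}$. For each value $l$ of $\Lambda$, each $I\in\mathcal I$, each $w\in\mathcal A(V)$ and each $1\le j\le k$, consider the symmetric tensor $\mathbf T$ on $V^\perp$ defined by
$$\langle\mathbf T,u^{\otimes j}\rangle=\mathbb E\big[\mathbb I\{\Lambda=l,\ w^\top\boldsymbol X\in I\}\,h_j(u^\top\boldsymbol X)\big],\qquad u\in V^\perp,\ \|u\|=1 .$$
Compute a symmetric estimate $\widehat{\mathbf T}$ with Frobenius error at most $\tau$. Flatten it along its first index, and let $E$ be the span of the left singular vectors with singular value above $\tau$. If the restriction of some $\widehat{\mathbf T}$ to its space $E$ has Frobenius norm above $2\tau$, replace $V$ by $V+E$ and repeat. Otherwise stop.

**Step 3: Fair Completion.** Consider the predictors
$$g(\boldsymbol x,s)=b+w_s^\top\boldsymbol x+\sqrt{r^2-\|w_s\|^2}\;G,\tag{3}$$
where $G$ is fresh noise. Here $b\in[-1,1]$ and $r\in[0,1]$ range over grids of mesh $\delta$ containing the endpoints, and $w_s\in\mathcal A(V)$ with $\|w_s\|\le r$. Estimate each risk for the response $\widetilde Y$ to within $\delta$, and return the minimizer.

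Every predictor (3) has law $\mathcal N(b,r^2)$ in every group. The output therefore satisfies DP exactly, whatever the data.

## 4. Theoretical Results

### 4.1. The Absolute Value of a Gaussian Product

**Theorem 4.1** (Superlinear Degree). *For every $K\ge1$ and $\delta>0$, and all sufficiently large $D$, there is a function $h:\mathbb R^D\to[-1,1]$ with $h\perp\mathcal P_{\lfloor KD\rfloor}$ and*
$$\mathbb E\big[h(G_1,\dots,G_D)\,|G_1\cdots G_D|\big]\ge(1-\delta)\,\mathbb E|G_1\cdots G_D| .$$
*Consequently, every polynomial of degree at most $KD$ approximates $|G_1\cdots G_D|$ with relative $L_1$ error at least $1-\delta$.*

The reason is a count over scales. Weight the Gaussian measure by $|G_1\cdots G_D|$. Then about $4^{-j}D$ coordinates have size $2^{-j}$, and resolving one such coordinate takes degree about $4^j$. Each scale thus costs degree proportional to $D$. The proof shows that these costs add.

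### 4.2. A Constant Gap under Heavy-Tailed Covariates

**Theorem 4.2** (Constant Gap). *Let $\rho$ be a normalized convex robust loss with smaller slope $a$. For every $\varepsilon\in(0,1)$ and $C\ge1$ there is $D$ such that, for all sufficiently large $n$ and $d=n^D$, a family $\{P_v\}$ of hidden-outlier models has the following properties.*

*(i) The models share the law of $(\boldsymbol X,S)$ and a groupwise linear function $f^*$ with $\mathcal U(f^*)=1$. In each model, $f^*$ is both the conditional mean of $Y$ and an unconstrained minimizer of $\mathcal R$. The noise $Y-f^*(\boldsymbol X,S)$ is bounded uniformly in $n$ and is nonzero with probability at most $\varepsilon$.*

*(ii) Under $P_v$, the groupwise linear predictor $f_v$ satisfies $\mathcal U(f_v)=0$ and $\Delta(f_v)\le\varepsilon$.*

*(iii) Consider any algorithm that is given $f^*$ and the law of $(\boldsymbol X,S)$, and makes at most $\exp(n^{1/3})$ queries of tolerance $d^{-C}$. For some $v$ and some oracle for $P_v$, with probability at least $0.99$ its output satisfies*
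$$\Delta(g)+\tfrac12\,\mathcal U(g)\ \ge\ \tfrac a2-\varepsilon .$$

- **Each requirement alone is easy.** By (i), the known function $f^*$ solves robust regression. Its Wasserstein barycenter transformation, with ties broken at random, solves fair least squares over all predictors. Neither task needs a query.

- **The gap is computational.** Since $\boldsymbol X$ is isotropic, the class $\{Z_v\}$ has Rademacher complexity at most $c_Z\sqrt{d/N}$ on $N$ observations. By the contraction inequality, minimizing empirical risk over $v$ gives an exactly fair predictor with $\Delta\le2\varepsilon$, with probability at least $0.99$, from $N=O_{D,\varepsilon}(d)$ observations.

- **The bound is sharp for even losses.** Proposition 2.1 gives $\Delta+\mathcal U/2\le\mathcal U(f^*)/2$ on every two-group problem. For any $c<1/2$ and $K<\infty$, no SQ algorithm of polynomial complexity can guarantee
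$$\Delta(g)+\tfrac12\mathcal U(g)\le c\,\mathcal U(f^*)+K\inf\{\Delta(f):f\text{ groupwise linear and DP}\}.$$
In particular, no such algorithm can output a fair predictor whose excess risk is within a constant factor of the optimal one.

In our construction $f^*$ is constant in group $0$, but this is not essential. Adding $\delta Z_e$ to both $Y$ and $f^*$ in that group makes the conditional laws of $f^*$ continuous, as Cui et al. assume. It changes $\mathcal U(f^*)$ and every excess risk by at most $\delta$.

### 4.3. The Complexity Exponent for Gaussian Covariates

Call an algorithm *$\varepsilon$-accurate* if, in every two-group Gaussian model, with probability at least $2/3$ its output satisfies
$$\mathcal U(g)\le\varepsilon,\qquad\mathcal R(g)\le\inf_{f\in\mathcal F}\mathcal R(f)+\varepsilon .$$
Let $e_\rho(\varepsilon)$ be the infimum of the numbers $t$ such that $\varepsilon$-accurate SQ algorithms of complexity $d^t$ exist for all large $d$. Define $k_\rho(\varepsilon)$ as follows.

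| Loss | LAD, quantile | Huber | Tukey | Cauchy |
|---|---|---|---|---|
| $k_\rho(\varepsilon)$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-1/2}$ | $\log^2(1/\varepsilon)$ |

**Theorem 4.3** (Matching Bounds). *For each of the five standard losses,*
$$e_\rho(\varepsilon)=\Theta(k_\rho(\varepsilon))\qquad\text{as }\varepsilon\to0,$$
*with constants depending only on $\rho$. The upper bound is attained by the procedure of Section 3.3, with exact DP and for any fixed number of groups. It can be run on independent observations with $C_{\rho,\varepsilon,|\mathcal S|}\,d^{O(k_\rho(\varepsilon))}$ observations and arithmetic operations.*

Here too, each requirement alone is easy. Without DP, a convex loss gives a stochastic convex program. With DP and squared loss, put $\boldsymbol c_s=\mathbb E[Y\boldsymbol X\mid S=s]$ and assume $\mathbb EY^2<\infty$. The optimal $\boldsymbol\beta_s$ then points along $\boldsymbol c_s$ and has length $\min\{1,\mathbb E\|\boldsymbol c_S\|\}$.

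## 5. Extension beyond Statistical Queries

We use the following result of Bruna et al. (2021), rescaled to standard Gaussian covariates. Let $\omega=\omega(d)\ge6\sqrt d$ be polynomially bounded. One observes independent pairs $(\boldsymbol X,z)$ with $\boldsymbol X\sim\mathcal N(0,\mathbf I_d)$, and must distinguish
$$z=\omega\,v^\top\boldsymbol X+G\pmod{2\pi}\quad\text{from}\quad z\text{ uniform and independent of }\boldsymbol X.\tag{4}$$
The unit vector $v$ is uniformly random and common to all pairs. A polynomial-time test with constant advantage yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 5.1.** *Assume that no such quantum algorithms exist. For the LAD, quantile, Huber or Tukey loss, no algorithm using independent observations is $\varepsilon$-accurate in the Gaussian model with training and prediction time polynomial in $d$ and $1/\varepsilon$.*

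This theorem concerns accuracy that is polynomially small in $d$. The constant gap of Theorem 4.2 is proved only for SQ algorithms. All our lower bounds are worst-case statements and use outliers whose probability depends on the covariates.

## A. Proof of Lemma 3.1

Two random unit vectors satisfy $|v^\top v'|>n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$. Hence, for large $n$, there is a set $\mathcal V$ of at least $e^{\sqrt n/5}$ unit vectors with pairwise inner products at most $n^{-1/4}$ in absolute value.

Put $H_v=\theta(\boldsymbol G_v)-\alpha$, so that $\|H_v\|_2\le1$. Expanding $\theta$ in Hermite polynomials gives, for distinct $v,v'\in\mathcal V$,
$$|\mathbb EH_vH_{v'}|=\Big|\sum_{|\gamma|>k}\widehat\theta(\gamma)^2(v^\top v')^{|\gamma|}\Big|\le n^{-k/4}=\tau^2/4 .$$
Suppose $|\phi|\le1$ and $|\mathbb E\phi H_v|>\tau$ for $N$ vectors $v\in\mathcal V$. Cauchy–Schwarz, applied to a signed sum of these $H_v$, gives $N^2\tau^2\le N+N^2\tau^2/4$. Thus $N\le2/\tau^2$.

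Fix the random seed of the algorithm and answer each query with its expectation under $P_\emptyset$. This determines the queries and the output $g$. For a query $\chi$,
$$\mathbb E_v\chi-\mathbb E_\emptyset\chi=\mathbb E\phi H_v,\qquad \phi=p\,[\mathbb E_W\chi(\boldsymbol X,0,W)-\chi(\boldsymbol X,0,0)],\qquad|\phi|\le1 .$$
Apply the counting bound to each query, and also to $\phi=\mathbb E[\Gamma(g(\boldsymbol X,0))\mid\boldsymbol X]/\|\Gamma\|_\infty$ if $\Gamma\ne0$. For all but $2(\exp(n^{1/3})+1)/\tau^2=o(|\mathcal V|)$ vectors $v$, every answer is valid for $P_v$, and (1) gives the claimed inequality.

Averaging over the seed, some $v$ has this property with probability at least $0.99$. The required oracle returns the reference answer whenever it is valid, and the true expectation otherwise. $\square$

## B. Proof of Theorem 4.1

On Gaussian space and on the uniform cube, a polynomial of degree at most $k$ satisfies $\|q\|_4\le3^{k/2}\|q\|_2$ (O'Donnell, 2014). Together with $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, this gives
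$$\|q\|_2\le3^k\|q\|_1 .\tag{5}$$

**Lemma B.1.** *Let $\psi(z)=\int e^{i\omega z}\,d\mu(\omega)$ be real-valued, where the finite complex measure $\mu$ is supported on $|\omega|\ge4\sqrt k$. There is $\widetilde\psi\perp\mathcal P_k$ with $\|\widetilde\psi-\psi\|_\infty\le\|\mu\|e^{-k}$.*

*Proof.* We have $\mathbb Eh_j(G)e^{i\omega G}=(i\omega)^je^{-\omega^2/2}/\sqrt{j!}$. For $q\in\mathcal P_k$, it follows that
$$|\mathbb Eq(G)e^{i\omega G}|^2\le\|q\|_2^2\,e^{-\omega^2}\sum_{j\le k}\frac{\omega^{2j}}{j!}\le\|q\|_2^2\,2^ke^{-\omega^2/2}.$$
By (5), $|\mathbb Eq\psi|\le\|\mu\|(3\sqrt2)^ke^{-4k}\|q\|_1\le\|\mu\|e^{-k}\|q\|_1$. By the Hahn–Banach theorem, this functional on $\mathcal P_k\subset L_1$ is represented by a function bounded by $\|\mu\|e^{-k}$. Subtract that function from $\psi$. $\square$

**Lemma B.2.** *There are constants $0<c_1<C_1$, integers $k_1,k_2,\dots$ and functions $\psi_1,\psi_2,\dots$ on $\mathbb R$ such that $\sum_j|\psi_j|\le1$ and*
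$$\psi_j\perp\mathcal P_{k_j},\qquad\mathbb E[|G|\psi_j(G)]\ge c_1/k_j,\qquad\mathbb E[|G|\,|\psi_j(G)|]\le C_1/k_j .$$

*Proof.* Choose a real even Schwartz function $u$ with Fourier transform supported on $4\le|\omega|\le8$, such that $u(0)=1$ and $u''(0)=0$. This is possible because the two conditions are linearly independent conditions on the Fourier transform.

Put $\psi=u''$. Integration by parts gives $\int|t|\psi(t)\,dt=2$. Also $|\psi(t)|\le C\min(|t|,1/|t|)$, so $\sum_{j\ge1}|\psi(2^jz)|$ is bounded uniformly in $z$. A change of variables gives
$$4^j\,\mathbb E[|G|\psi(2^jG)]\to2\varphi(0),\qquad 4^j\,\mathbb E[|G|\,|\psi(2^jG)|]\le\varphi(0)\int|t\psi(t)|\,dt .$$
By Lemma B.1, changing $\psi(2^j\,\cdot)$ uniformly by $O(e^{-4^j})$ makes it orthogonal to $\mathcal P_{4^j}$. These corrections are summable and are $o(4^{-j})$. Discard finitely many indices, divide by a constant, and relabel. $\square$

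**Lemma B.3.** *Fix $b\in(0,1)$. For all large $N$ and every $b'\in[b,1]$, there is $H:\{\pm1\}^N\to[-1,1]$ whose Fourier coefficients of degree at most $b^2N/40$ vanish, and whose expectation under independent signs of mean $b'$ is at least $1-2e^{-b^2N/8}$.*

*Proof.* Let $f$ be the density of the biased law with respect to the uniform law, and let $A=\{\sum_ix_i\ge bN/2\}$. By Hoeffding's inequality, both $P(A)$ and $\mathbb E f\mathbb I_{A^c}$ are at most $e^{-b^2N/8}$.

If $q$ has degree $k\le b^2N/40$, then (5) gives $\mathbb E|q|\mathbb I_A\le3^ke^{-b^2N/16}\|q\|_1\le\|q\|_1/2$ for large $N$. Therefore
$$\|f-q\|_1\ge\mathbb E(f-|q|)\mathbb I_A+\mathbb E(|q|-f)\mathbb I_{A^c}\ge1-2e^{-b^2N/8}.$$
The duality between $L_1$ and $L_\infty$ gives $H$. $\square$

*Proof of Theorem 4.1.* We combine the last two lemmas by a multiscale form of dual block composition (Shi and Zhu, 2009; Sherstov, 2013). Put $b=c_1/C_1$, and fix $J$ with $b^2c_1J/80\ge K$.

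**Step 1: Marks.** Given $G_1,\dots,G_D$, independently assign each coordinate a type $T_i\in\{0,\dots,J\}$ and a sign $\sigma_i$. For $1\le j\le J$, the pair $(T_i,\sigma_i)$ equals $(j,\pm1)$ with probability $(\pm\psi_j(G_i))_+$. The remaining probability goes to type $0$. Then
$$\mathbb E[q(G_i)\,\sigma_i\,\mathbb I\{T_i=j\}]=\mathbb Eq\psi_j=0\qquad(q\in\mathcal P_{k_j}).\tag{6}$$

Let $\widetilde P$ be the law obtained by weighting with $|G_1\cdots G_D|/(\mathbb E|G|)^D$. Under $\widetilde P$, the marked coordinates are still independent and identically distributed. Type $j$ has probability and conditional sign mean
$$m_j=\frac{\mathbb E[|G|\,|\psi_j(G)|]}{\mathbb E|G|}\ge\frac{c_1}{k_j},\qquad b_j=\frac{\mathbb E[|G|\psi_j(G)]}{\mathbb E[|G|\,|\psi_j(G)|]}\ge b .$$

**Step 2: The function.** Let $I_j=\{i:T_i=j\}$. Write $H_{j,N}$ for the function of Lemma B.3 with $b'=b_j$. If $|I_j|\ge m_jD/2$ for every $1\le j\le J$, put
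$$H=\prod_{j=1}^JH_{j,|I_j|}\big((\sigma_i)_{i\in I_j}\big).$$
Otherwise put $H=0$. Let $h=\mathbb E[H\mid G_1,\dots,G_D]$, so that $|h|\le1$.

As $D\to\infty$, the size conditions hold with $\widetilde P$-probability tending to one. Given the types, the signs are independent under $\widetilde P$, and those in $I_j$ have mean $b_j$. Hence $\widetilde{\mathbb E}H\to1$. The weight depends only on the $G_i$, so $\widetilde{\mathbb E}h=\widetilde{\mathbb E}H$. This proves the inequality in the theorem.

**Step 3: Orthogonality.** Expand each factor of $H$ in its Fourier series. This writes $H$ as a finite linear combination of terms
$$\prod_{i\le D}\mathbb I\{T_i=t_i\}\prod_{i\in A}\sigma_i ,$$
where $A$ contains no index of type $0$, and more than $b^2m_jD/80$ indices of type $j$ for every $1\le j\le J$.

Multiply such a term by a monomial $\prod_iG_i^{n_i}$. The expectation factorizes over $i$. By (6), it vanishes unless $n_i>k_{t_i}$ for all $i\in A$. In that case the monomial has degree greater than
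$$\sum_{j=1}^J\frac{b^2m_jD}{80}\,k_j\ge\frac{b^2c_1J}{80}D\ge KD .$$
Thus $h\perp\mathcal P_{\lfloor KD\rfloor}$. Finally, for $F=|G_1\cdots G_D|$ and $q\in\mathcal P_{\lfloor KD\rfloor}$, we have $\|F-q\|_1\ge\mathbb Eh(F-q)=\mathbb EhF$. $\square$

## C. Proof of Theorem 4.2

Put $\delta=\varepsilon/3$, $p=a/(1+a)$, $y(z)=z$ and $c_Z=(\mathbb E|G|)^{-D}$. Then $Z$ is symmetric and $\mathbb E|Z|=1$.

**1. Outlier locations.** Let $r=\lceil\log_2(1/\delta)\rceil$ and $D=rD_0$. Apply Theorem 4.1 in dimension $D_0$ with $K=r\lceil9C\rceil$ and error $\delta/r$. Split $\boldsymbol z\in\mathbb R^D$ into $r$ blocks and set
$$\theta(\boldsymbol z)=\prod_{l=1}^r\frac{1+h(\boldsymbol z^{(l)})}2,\qquad\alpha=2^{-r}\le\delta .$$
The function $\theta-\alpha$ is a linear combination of products of $h$ over nonempty sets of blocks. Hence $\theta-\alpha\perp\mathcal P_k$ for $k=\lceil9C\rceil D$. By independence of the blocks,
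$$\mathbb E[\theta(\boldsymbol G_v)|Z_v|]\ge(1-\delta/r)^r\ge1-\delta .\tag{7}$$
We may take $D_0$ as large as we wish. It is fixed in Step 4, in a way that does not depend on $W$.

**2. Outlier values.** The set $\{(t,s):t\ge1,\ s\in\partial\rho(t)\}$ is connected, and $\rho(1)\le s\le1$ on it. So $t/s$ takes every sufficiently large value $M$ on this set. The same argument applies for $t\le-1$. We obtain points $t_\pm=Ms_\pm$ with $s_\pm\in\partial\rho(t_\pm)$ and $s_-<0<s_+$.

Let $W=-t_\pm$ with probabilities $w_\pm$ proportional to $1/|s_\pm|$. Then $w_+s_++w_-s_-=0$. It follows that $\mathbb EW=0$ and
$$\ell_W(t)=\sum_\pm w_\pm\big[\rho(t+t_\pm)-\rho(t_\pm)-s_\pm t\big]\ge0 .$$
As $M\to\infty$, we have $t_\pm\to\pm\infty$, so each bracket tends to zero for fixed $t$. Since $\ell_W(t)\le|t|$, dominated convergence lets us choose $M$, depending on $D$ but not on $n$, with $\mathbb E\ell_W(Z)\le\delta$.

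**3. Properties (i) and (ii).** Set $f^*(\boldsymbol X,0)=0$ and $f^*(\boldsymbol X,1)=Z_e$. This is the conditional mean because $\mathbb EW=0$. It minimizes the conditional risk because $\rho,\ell_W\ge0$ and both vanish at zero. Its unfairness is $\mathbb E|Z|=1$, and the noise is nonzero with probability $p\alpha\le\varepsilon$. By (7),
$$\Delta(f_v)\le p\,\big\{\mathbb E[(1-\theta(\boldsymbol G_v))|Z_v|]+\mathbb E\ell_W(Z)\big\}\le\delta .$$

**4. Risk in the reference model.** Let $\rho_\infty(t)=a_+\max(t,0)+a_-\max(-t,0)$. There is a constant $K_0$, depending only on $\rho$ and $\delta$, with $\rho\ge(1-\delta)\rho_\infty-K_0$. Since $(1-p)a=p$ and $\rho_\infty$ is 1-Lipschitz,
$$(1-p)\rho_\infty(t-z)+p\rho_\infty(t)\ge p|t-z|+p\rho_\infty(t)\ge p\rho_\infty(z).$$
Also $\ell\ge(1-\delta)\rho\ge0$. Therefore, for all $t$ and $z$,
$$(1-p)\rho(t-z)+p\ell(t)\ge\big[(1-\delta)^2p\rho_\infty(z)-K_0\big]_+\ge(1-\delta)^2p\rho_\infty(z)-\sqrt{K_0|z|}.$$
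By symmetry, $p\,\mathbb E\rho_\infty(Z)=p(1+a)/2=a/2$. Moreover,
$$\mathbb E|Z|^{1/2}=\big(\mathbb E|G|^{1/2}/(\mathbb E|G|)^{1/2}\big)^D\to0\qquad(D\to\infty).$$
Fix $D_0$ large enough for Step 1 and for $\sqrt{K_0}\,\mathbb E|Z|^{1/2}\le\delta$. The value $\mathcal R(f^*)=-(1-p)\mathbb E\rho(-Z)$ is the same in all the models. Thus (2) gives, for every $g$,
$$\mathcal R_\emptyset(g)-\mathcal R(f^*)\ge\tfrac a2-2\delta-\tfrac12\mathcal U(g).$$

**5. Conclusion.** For large $n$, the number $\tau=2n^{-k/8}$ satisfies $\tau\le d^{-C}$ and $\tau\|\Gamma\|_\infty\le\delta$. Lemma 3.1 now gives (iii). $\square$

## D. Proof of Theorem 4.3

Constants $c,C>0$ in this appendix depend only on $\rho$.

### D.1. Lower Bound

**Lemma D.1.** *For each standard loss there is $p\in(0,1/2]$ such that, for every $W$ and $\alpha$, there is a measurable $y$ with*
$$z\in\arg\min_t\{(1-p)\rho(t-y(z))+p\ell(t)\}\qquad\text{for all }z.$$

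*Proof.* Write $\vartheta=p/(1-p)$. For the LAD and quantile losses, take $y(z)=z$ and $\vartheta c_L\le\min(a_+,a_-)$. For Huber, take $\vartheta=1$ and $y(z)=z+\ell'(z)$. Since $|\ell'|\le\zeta$, the convex objective is then stationary at $z$.

The Tukey and Cauchy losses are even, $C^2$ and nondecreasing on $[0,\infty)$, and their first two derivatives are bounded. The derivatives of $\ell$ obey the same bounds. Choose $t_0>0$ with $\rho''\ge c$ on $[-4t_0,4t_0]$. For small $\vartheta$, there is a unique $t\in[-t_0,t_0]$ with $\rho'(t)=-\vartheta\ell'(z)$. Put $y(z)=z-t$ and
$$\Phi(u)=\rho(t+u)-\rho(t)+\vartheta[\ell(z+u)-\ell(z)].$$
We have $\Phi(0)=\Phi'(0)=0$. For small $\vartheta$, the function $\Phi$ is convex on $|u|\le3t_0$, and hence nonnegative there. For $|u|>3t_0$,
$$\rho(t+u)-\rho(t)\ge\rho(2u/3)-\rho(t_0)\ge c(1+\rho(u)),\qquad|\ell(z+u)-\ell(z)|\le C(1+\rho(u)).$$
The last bound holds for Tukey by boundedness, and for Cauchy because $\rho(x+u)\le\log2+\rho(x)+\rho(u)$. So $\Phi\ge0$ everywhere once $\vartheta$ is small enough. $\square$

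Take $D=c_Z=1$, $\alpha=1/4$, and $W=\pm M$ with equal probabilities. Take $p$ and $y$ from Lemma D.1. Then $f_v\in\mathcal F$, and (2) becomes
$$\mathcal R_\emptyset(g)\ge\mathcal R_\emptyset(f_v)-p\,c_L\,\mathcal U(g).\tag{8}$$
Write $\widehat\Gamma(\omega)=\mathbb E[\Gamma(G)e^{i\omega G}]$.

**Losses of order $m$.** Fix $M$ so large that the breakpoints of $\rho(\cdot\pm M)$ avoid those of $\rho$. Then $\Gamma$ has order $m$. Let $J_l$ be the jump of $\Gamma^{(m-1)}$ at its breakpoint $t_l$. Repeated integration by parts gives
$$\widehat\Gamma(\omega)=(i/\omega)^m\sum_lJ_l\varphi(t_l)e^{i\omega t_l}+O(\omega^{-m-1}).$$
Over any interval of length $L$, the mean square of the sum is $\sum_lJ_l^2\varphi(t_l)^2+O(1/L)$. Hence, for every large $\omega_0$,
$$|\widehat\Gamma(\omega)|\ge c\,\omega_0^{-m}\quad\text{for some }\omega\in[\omega_0,\omega_0+C].\tag{9}$$

**Cauchy loss.** We use the identity
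$$\rho(t)=2\int_0^\infty(1-\cos st)\,e^{-s/\kappa}\,\frac{ds}s .\tag{10}$$
It gives
$$\mathbb E[\rho(G)\cos\omega G]=\int_0^\infty\Big[2e^{-\omega^2/2}-e^{-(\omega-s)^2/2}-e^{-(\omega+s)^2/2}\Big]e^{-s/\kappa}\frac{ds}s .$$
For $\omega\ge2$ and $s\le1$, the bracket is nonpositive by convexity. On $s>1$, its positive term contributes at most $2\kappa e^{-\omega^2/2}$. On $[\omega,\omega+1]$, its second term contributes at most $-ce^{-\omega/\kappa}/\omega$. Also $\mathbb E|\ell_W(G)|\to0$ as $M\to\infty$. For every large $\omega$, we can therefore choose $M$ with $|\widehat\Gamma(\omega)|\ge e^{-C\omega}$.

**Conclusion.** Given a large $k$, choose such an $\omega\in[4\sqrt k,4\sqrt k+C]$. Choose a phase $\phi_0$ with $\mathbb E[\Gamma(G)\cos(\omega G+\phi_0)]=|\widehat\Gamma(\omega)|$. Apply Lemma B.1 to this cosine and divide by two. Since $\mathbb E|\Gamma(G)|\le2c_L$, we obtain $h\perp\mathcal P_k$ with $|h|\le1$ and $\mathbb Eh\Gamma\ge\gamma_k$. Here $\gamma_k=ck^{-m/2}$ for a loss of order $m$, and $\gamma_k=e^{-C\sqrt k}$ for Cauchy.

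Set $\theta=(1+h)/4$. By (1), $\mathcal R_v(f_v)\le\mathcal R_\emptyset(f_v)-p\gamma_k/4$. By Lemma 3.1 and (8), an algorithm of complexity $d^{k/9}$ has, for some $v$ and some oracle, with probability at least $0.99$,
$$\mathcal R_v(g)-\mathcal R_v(f_v)+p\,c_L\,\mathcal U(g)\ge p\gamma_k/4-o(1)\qquad(d\to\infty).$$
It is not $\varepsilon$-accurate if $p\gamma_k/4>(1+c_L)\varepsilon$. For small $\varepsilon$, this holds with some $k\ge c\,k_\rho(\varepsilon)$. $\square$

### D.2. Upper Bound

**Lemma D.2.** *For each standard loss and small $\varepsilon$, there are $k\le Ck_\rho(\varepsilon)$ and $C_k<\infty$ with the following property. For all $\sigma\in[0,1]$ and $t\in\mathbb R$, some polynomial $q=\sum_{j\le k}q_jh_j$ satisfies*
$$q(z)\le\rho(\sigma z+t)\ \text{ for all }z,\qquad q_0\ge\mathbb E\rho(\sigma G+t)-\varepsilon/2,\qquad\sum_{j\ge1}|q_j|\le C_k .$$

*Proof.* Put $F(z)=\rho(\sigma z+t)$ and let $\Omega\ge1$. We first construct a smooth $F_-\le F$ with $\|F_-^{(j)}\|_\infty\le C\Omega^j$ for all $j\ge1$.

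For Cauchy, truncate the integral (10) at $\Omega$ and evaluate at $\sigma z+t$. The derivative bounds follow by differentiation, and $F-F_-\le Ce^{-\Omega/\kappa}$.

For a loss of order $m$, the distributional derivative $\mu=F^{(m)}$ is a measure of total variation at most $C$. Choose a real Schwartz function $\phi$ whose Fourier transform is supported on $[-1,1]$ and equals $1$ near zero. Define $A$ by $\widehat A(\omega)=(1-\widehat\phi(\omega))/(i\omega)^m$. Since $m\ge2$, the function $\widehat A$ and all its derivatives are integrable, so $A$ is bounded and rapidly decreasing. With $\phi_\Omega=\Omega\phi(\Omega\,\cdot)$,
$$F-F*\phi_\Omega=\Omega^{1-m}A(\Omega\,\cdot)*\mu .$$
Let $\Psi$ be a large multiple of the convolution of $(1+z^2)^{-1}$ with the Fejér kernel. Then $\Psi\ge|A|$, and $\Psi$ is integrable with spectrum in $[-1,1]$. Set
$$F_-=F*\phi_\Omega-\Omega^{1-m}\Psi(\Omega\,\cdot)*|\mu| .$$
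Then $F_-\le F$ and $\int(F-F_-)\,dz\le C\Omega^{-m}$. The function $F_-'$ is bounded by $C$ and has spectrum in $[-\Omega,\Omega]$. Bernstein's inequality gives the derivative bounds.

Now take $k$ even and $\Omega=\sqrt k/3$. Let $q$ be the Taylor polynomial of $F_-$ at zero of degree $k-1$, minus $C\Omega^kz^k/k!$. Then $q\le F_-$, and
$$\mathbb E(F_--q)(G)\le\frac{2C\Omega^k}{2^{k/2}(k/2)!}\le2C(e\Omega^2/k)^{k/2}\le2Ce^{-k/2}.$$
The nonconstant coefficients of $q$ are bounded uniformly in $\sigma$ and $t$. The total error $\mathbb E(F-q)(G)$ is $O(k^{-m/2})$, or $O(e^{-c\sqrt k})$ for Cauchy. $\square$

We analyze the procedure of Section 3.3 with this $k$. Write $\widetilde{\mathcal R}$ for the risk with response $\widetilde Y$.

**1. Discretization.** Rounding changes the centered loss by at most $2c_L\delta$. For clipping, write the centered loss as $\int_0^t\rho'(u-Y)\,du$, and note that $\rho'$ has limits at $\pm\infty$. For large $T$, clipping changes this integral by at most $\delta|t|$ when $|t|\le T/2$, and always by at most $2c_L|t|$. We can thus fix $T$ so that $|\mathcal R(g)-\widetilde{\mathcal R}(g)|\le C\delta$ whenever $\mathbb Eg^2\le2$. This covers $\mathcal F$ and all predictors (3).

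**2. Termination.** Let $\boldsymbol X_V$ be the projection of $\boldsymbol X$ on $V$. The potential
$$\Phi(V)=\sum_l\mathbb E\big[P(\Lambda=l\mid\boldsymbol X_V)^2\big]$$
lies in $[0,1]$, and each summand increases with $V$. The squared norm of $\mathbf T$ restricted to a subspace $E\subset V^\perp$ is
$$\sum_{|\gamma|=j}\big(\mathbb E[\mathbb I\{\Lambda=l\}\,\mathbb I\{w^\top\boldsymbol X\in I\}\,h_\gamma(\boldsymbol X_E)]\big)^2,$$
where the $h_\gamma$ are the multivariate Hermite polynomials on $E$. In particular $\|\mathbf T\|\le1$, so every space $E$ in Step 2 has dimension at most $4/\tau^2$.

At an update, this sum exceeds $\tau^2$. The functions $\mathbb I\{w^\top\boldsymbol X\in I\}h_\gamma(\boldsymbol X_E)$ are mutually orthogonal and have norm at most one. They depend only on $\boldsymbol X_{V+E}$ and are orthogonal to all functions of $\boldsymbol X_V$. By Bessel's inequality, $\Phi$ increases by more than $\tau^2$. Hence there are at most $\tau^{-2}$ updates, and $\dim V\le4\tau^{-4}$.

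**3. Moments at termination.** Let $u\perp V$ be a unit vector, and let $\Pi$ be the projection on $E$. The difference $u^{\otimes j}-(\Pi u)^{\otimes j}$ is a sum of $j$ product tensors. Each has one factor $u-\Pi u$, and its other factors have norm at most one. By symmetry and the definition of $E$, each has inner product at most $\tau$ in absolute value with $\widehat{\mathbf T}$. The stopping rule and the estimation error then give
$$\big|\mathbb E[\mathbb I\{\Lambda=l,\ w^\top\boldsymbol X\in I\}\,h_j(u^\top\boldsymbol X)]\big|\le(k+3)\tau\tag{11}$$
for all $l$, $I$, $w\in\mathcal A(V)$ and $1\le j\le k$.

**4. Comparison with a competitor.** Take $f=b+\boldsymbol\beta_s^\top\boldsymbol x\in\mathcal F$. Decompose $\boldsymbol\beta_s=\boldsymbol\beta_s^V+\sigma_su_s$, with $\sigma_s\ge0$ and $u_s\perp V$ a unit vector; the second term is omitted if $\boldsymbol\beta_s\in V$. Approximate $\boldsymbol\beta_s^V$ by $w_s\in\mathcal A(V)$ as in Step 1 of the procedure. Put
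$$f_1=b+w_s^\top\boldsymbol x+\sigma_su_s^\top\boldsymbol x,\qquad g_1=b+w_s^\top\boldsymbol x+\sigma_sG .$$
Then $\widetilde{\mathcal R}(f_1)\le\widetilde{\mathcal R}(f)+c_L\delta$.

In both $f_1$ and $g_1$, replace $w_s^\top\boldsymbol X$ by a finite endpoint $x_I$ of the member $I\in\mathcal I$ that contains it. This changes each risk by at most $C\delta$. On the cell $A=\{\Lambda=(s,y),\ w_s^\top\boldsymbol X\in I\}$, put $t=b+x_I-y$. Lemma D.2 and (11) give
$$\mathbb E[\mathbb I_A\,\rho(\sigma_su_s^\top\boldsymbol X+t)]\ge P(A)\big[\mathbb E\rho(\sigma_sG+t)-\varepsilon/2\big]-C_k(k+3)\tau .$$
The number of cells does not depend on $\tau$ or $V$. Choose $\tau$ so that the last terms sum to at most $\delta$. Summing over cells gives $\widetilde{\mathcal R}(g_1)\le\widetilde{\mathcal R}(f)+\varepsilon/2+C\delta$.

Round $b$ to its grid, and round $r$ upward to a grid point $r'$. The corresponding predictor (3) has noise variance $r'^2-\|w_s\|^2\in[\sigma_s^2,\sigma_s^2+4\delta]$. Its risk is therefore within $C\sqrt\delta$ of that of $g_1$. The output $\widehat g$ thus satisfies
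$$\mathcal R(\widehat g)\le\mathcal R(f)+\varepsilon/2+C\sqrt\delta ,$$
and we take $\delta=c\varepsilon^2$.

**5. Cost.** The numbers of rounds, tensors and candidates are bounded independently of $d$. Each tensor has at most $d^k$ entries. Each entry is the mean of a variable with second moment at most one, and is needed to accuracy $\nu=\tau d^{-k/2}$. Truncating the variable at $2/\nu$ introduces bias at most $\nu/2$, so one bounded query of tolerance $\nu^2/4$ suffices. The risks in Step 3 are estimated in the same way.

Empirical averages over fresh observations simulate all these queries with high probability. The total cost, including the singular value decompositions, is $C_{\rho,\varepsilon,|\mathcal S|}\,d^{O(k)}$. $\square$

## E. Proof of Theorem 5.1

Use the model of Appendix D.1, with $M$ fixed as in (9). Choose $\omega\in[6\sqrt d,6\sqrt d+C]$ and $\phi_0$ such that
$$\gamma:=\tfrac14\,p\,e^{-1/2}\,\mathbb E[\Gamma(G)\cos(\omega G+\phi_0)]\ge c\,d^{-m/2}.$$
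These parameters, and the function $y$ of Lemma D.1, can be computed in polynomial time by one-dimensional search and integration.

Given a pair $(\boldsymbol X,z)$ from (4), draw $B\sim\mathrm{Bernoulli}((1+\cos(z+\phi_0))/4)$. Draw $S$ and $W$ independently, and form $Y$ as in Section 3.2. If $z$ is independent and uniform, the observation has law $P_\emptyset$ with $\alpha=1/4$. Otherwise it has law $P_v$ with
$$\theta(t)=\big(1+e^{-1/2}\cos(\omega t+\phi_0)\big)/4 .$$
In the second case, (1) gives $\mathcal R_v(f_v)=\mathcal R_\emptyset(f_v)-\gamma$.

Run the supposed algorithm with $\varepsilon=\gamma/(2+2c_L)$, and call its output $g$. Consider
$$\mathcal T(g)=p\,\mathbb E\big[(B-\tfrac14)\,\Gamma(g(\boldsymbol X,0))\big].$$
Under $P_\emptyset$ this is zero for every $g$. Under $P_v$, with probability at least $2/3$, equations (1) and (8) give
$$\mathcal T(g)=\mathcal R_\emptyset(g)-\mathcal R_v(g)\ge\mathcal R_\emptyset(f_v)-pc_L\varepsilon-\mathcal R_v(f_v)-\varepsilon\ge\gamma/2 .$$
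Since $\Gamma$ is bounded, $O(\gamma^{-2})$ fresh pairs estimate $\mathcal T(g)$ to within $\gamma/8$ with probability at least $0.99$. Comparing the estimate with $\gamma/4$ distinguishes the two cases of (4) in polynomial time with constant advantage. This contradicts the assumption. $\square$
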